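# Same Outputs, Different Slope: The Resolution Limit of Bias-Variance Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2023) train $T$ classifiers and find that the variance $V$ is close to the squared bias $B^2$ at correctly classified test points. We determine how far the outputs of $T$ models can establish $V\lesssim B^2$ for the underlying ensemble. For every $T$ we construct two ensembles with exactly the same joint law of the label and $T$ model outputs. The first has $V=B^2$ at every correctly classified point. The second has $V=B/2$ at every such point, which is the worst possible order. The variances at these points are at most of order $(3+2\sqrt2)^{-T}$, and we prove that this scale is optimal.

In general, suppose that $V\le CB^2$ everywhere, and let $\kappa=(\sqrt{1+C}+1)/(\sqrt{1+C}-1)$. Then every ensemble with the same $T$-model law satisfies $\mathbb E[V/(T^2B^2+\kappa^{-T})]=O_C(1)$, for any number of classes, and $\kappa^{-T}$ cannot be replaced by a term of smaller order. The threshold becomes $\exp(-(2+o(1))\sigma^{-2}\log^2T)$ if $\log(V/B^2)$ only has a Gaussian upper tail with parameter $\sigma$. It becomes $\Theta(T^{-2})$ if a small fixed fraction of the points is unconstrained. Our examples are constructed ensembles, not trained networks.

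## 1 Introduction

Bias and variance are expectations over all the models that a training procedure could produce (Geman et al., 1992). In deep learning they are measured from a small number of runs (Neal et al., 2018). Using between 10 and 100 runs, Chen et al. (2023) found two regularities at the level of single test points. The first, *bias-variance alignment*, is that $\log V$ equals $\log B^2$ plus a constant and a roughly normal residual on correctly classified points. The second, *upper bounded variance*, is that $V\le CB^2$ holds approximately on all points. They explain these findings through calibration and neural collapse.

This paper asks how far a better analysis of the same experiment could strengthen them. We allow infinitely many test points and any statistic of the labels and outputs. Two ensembles are *$T$-twins* if the label and the outputs of $T$ independent models have the same joint law under both. The *resolution* of the experiment is the largest variance at which a twin of an aligned ensemble can be grossly misaligned. We have two main findings.

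**Misaligned Twins.** For every $T$ there are $T$-twins, both of accuracy at least 99%, such that on all correctly classified points
$$\log V=\log B^2\ \text{ in the first},\qquad \log V=\tfrac12\log B^2-\log 2\ \text{ in the second}.$$
The first twin satisfies both regularities exactly. The second is as far from them as possible, since $V\le 2B$ always holds. If the two relations are required only on 99% of the inputs, both twins can be made perfectly calibrated.

**Sharp Resolution.** If an ensemble has $V\le CB^2$ everywhere, then each of its $T$-twins satisfies
$$\mathbb E\,\frac{V}{T^2B^2+\kappa^{-T}}=O_C(1),\qquad \kappa=\frac{\sqrt{1+C}+1}{\sqrt{1+C}-1}.\tag{1}$$
Our misaligned twins attain the scale $\kappa^{-T}$. For $C=1$, each further decade of variance therefore costs $\log 10/\log(3+2\sqrt2)\approx1.31$ models, given enough independent test points. This exponential resolution is lost once the residual may be unbounded, as Table 1 shows.

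| Assumption on the aligned ensemble | Violation to be excluded on half of the points | Resolution | Ref. |
|---|---|---|---|
| $V\le CB^2$ everywhere | $V\ge L_0T^2B^2$ | $\Theta(\kappa^{-T})$ | Sec. 4 |
| $V\le CB^2$ everywhere | $V\ge L_0B^2$ | $\kappa^{-T}T^{O(1)}$ | Sec. 4 |
| Gaussian upper tail of $\log(V/B^2)$ | $V\ge T^9B^2$ | $e^{-(2+o(1))\sigma^{-2}\log^2T}$ | Sec. 5 |
| $V\le CB^2$ off a fixed fraction $\varepsilon\le1/4$ | $V\ge L_0B^2$ | $\Theta(T^{-2})$ | Sec. 5 |

*Table 1: The resolution of $T$ models. Here $L_0$ is a large constant that depends only on $C$.*

Section 3 constructs the twins, and Section 4 proves that their scale is optimal. Section 5 treats unbounded residuals. Section 6 treats finite test sets. The proofs are in the appendix.

The contributions are as follows. (1) We show that below the scale $\kappa^{-T}$, essentially any misaligned scatter plot can be hidden behind an aligned ensemble. (2) We prove the matching inequality (1), with no assumption on the form of the output distributions. (3) We find the resolution under Gaussian and contaminated residuals. (4) For independent test points, we determine the number of models needed to detect gross violations of upper bounded variance, up to an additive constant.

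## 2 Background and Related Work

### 2.1 Background on measuring bias and variance

An *ensemble* $\mathcal E$ consists of a distribution of test points $(X,Y)$, with $Y\in[K]$ and $K\ge2$, and an independent random model $h_\theta$ whose outputs are probability vectors. Its mean function is $h=\mathbb E_\theta h_\theta$. A point is correctly classified if $h(\cdot\mid x)$ has its unique maximum at $y$.

**Definition 2.1 (Bias, variance and risk).** At a test point $(x,y)$, let $z=h_\theta(\cdot\mid x)-e_y$ and
$$B=\|\mathbb E_\theta z\|_2,\qquad V=\mathbb E_\theta\|z-\mathbb E_\theta z\|_2^2,\qquad R=B^2+V=\mathbb E_\theta\|z\|_2^2 .$$

Put $t=1-h_\theta(y\mid x)$ and $\bar t=\mathbb E_\theta t$. Since $t\le\|z\|\le\sqrt2\,t$, and the $y$-th coordinate of $z$ is $-t$,
$$\bar t\le B\le\mathbb E_\theta\|z\|\le\sqrt2\,\bar t,\qquad R\le2\bar t\le\min\{2,2B\}.\tag{2}$$

Any two values of $z$ at the same point have a nonnegative inner product. Hence $\|\sum_i z_i\|^2\ge\sum_i\|z_i\|^2$, and the plug-in estimates from $T$ models obey $\hat V\le(T-1)\hat B^2$ for *every* ensemble. A measured scatter plot is thus always bounded above by a line of slope one. This is why we study the upper half of alignment, $V\lesssim B^2$.

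**Definition 2.2 (Twins).** The *$T$-model law* of an ensemble is the law of the row
$$\big(Y,\ h_{\theta_1}(\cdot\mid X),\dots,h_{\theta_T}(\cdot\mid X)\big),$$
where $\theta_1,\dots,\theta_T$ are independent. Two ensembles are *$T$-twins* if their $T$-model laws are equal.

Scatter plots, regressions, Q-Q plots and binned calibration errors are all computed from such rows.

**Definition 2.3 (Resolution).** An ensemble is *$(L,\rho)$-misaligned* if $V\ge\max\{LB^2,\rho\}$ with probability at least $1/2$ over the test point. For a class $\mathcal A$ of ensembles, $\operatorname{res}_T(\mathcal A,L)$ is the supremum of the $\rho$ for which some member of $\mathcal A$ has an $(L,\rho)$-misaligned $T$-twin.

Fix $C>0$, $\sigma>0$ and $\varepsilon\in(0,1/4]$. We consider three classes:

- $\mathcal U$: $V\le CB^2$ almost surely.
- $\mathcal G$: $\mathbb P(V>Ce^uB^2)\le e^{-u^2/(2\sigma^2)}$ for all $u\ge0$.
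- $\mathcal O$: $\mathbb P(V>CB^2)\le\varepsilon$.

Throughout, logarithms are natural, and
$$p=\frac1{1+C},\qquad \kappa_r=\frac{1+\sqrt r}{1-\sqrt r}\quad(0<r<1),\qquad\kappa=\kappa_p .$$
The letter $A$ denotes constants that depend only on $C$ and may change from line to line. The constant $L_0$ is sufficiently large in terms of $C$. Constants in asymptotic notation may depend on $C,\sigma,\varepsilon$. None depends on $K$.

### 2.2 Related work

**Alignment and calibration.** Extending Jiang et al. (2022), Chen et al. (2023) show that a calibrated ensemble of confident models has nearly equal squared bias and variance after averaging over the label. Theorem 3.1(ii) shows that this averaging cannot be removed, even when the $T$-model law is that of an aligned ensemble. We know of no earlier bounds on the number of models needed to verify alignment.

**Taylor's law.** Alignment is an instance of Taylor's power law with exponent two. Giometto et al. (2015) showed that, in multiplicative growth models, the *plug-in* exponent tends to two regardless of the population exponent, unless the number of replicates is exponential in the duration of growth. This is the closest precedent, and the idea that such a slope can be a sampling effect is theirs. Our lower bound applies to every statistic. Our upper bound shows that, with many independent units, a number of replicates *linear* in the logarithmic range is enough to check upper bounded variance.

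**Polynomial methods.** Moment matching gives the limits of estimation and testing in binomial mixtures (Tian et al., 2017; Vinayak et al., 2019; Kania et al., 2025). Zhang and Amini (2026) find a polynomial identification floor for voting ensembles. Our use of Chebyshev polynomials follows Wu and Yang (2019), who assume that nonzero probabilities are bounded away from zero. In our problem, bias and variance can be arbitrarily small, and each test point carries an arbitrary distribution on the simplex. The new step is to derive a gap from $V\le CB^2$ at every scale, and to sum over the scales at constant cost.

The scale $\min\{T^2,T\log n\}$ in our results for $\mathcal O$ is already known for pass@$N$ estimation (arXiv:2612.08876). We include these results for comparison with $\mathcal U$ and $\mathcal G$.

## 3 Identical Measurements Do Not Imply Identical Alignment

Let
$$S_\rho=\{(\beta,v):\ \beta>0,\ \ C\beta^2\le v\le\beta/2,\ \ \beta^2+v\le\rho\}.$$
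Among pairs with risk at most $\rho$, this region extends from the alignment line to within a factor of four of the ceiling $V\le2B$.

**Theorem 3.1.** *Let $T\ge1$, $\delta\in(0,1/2]$ and $\rho=\delta p\kappa^{-T}/25$. Let $\Pi$ be any distribution on $S_\rho$. There are $T$-twins $\mathcal E\in\mathcal U$ and $\mathcal E'$, each with a set of "regular" inputs of probability at least $1-\delta$, such that, with the predicted class as the label:*

- *$V=CB^2>0$ at every regular input of $\mathcal E$;*
- *$(B,V)$ has law $\Pi$ over the regular inputs of $\mathcal E'$.*

*The twins can be chosen to have either one of the following properties.*

*(i) Labels are deterministic and all regular inputs are correctly classified. If $C\le1$, all other inputs are misclassified.*

*(ii) Both twins are perfectly calibrated at every input: $h(\cdot\mid x)=\mathbb P(Y=\cdot\mid X=x)$.*

Take $C=1$, let $\beta$ be uniform on $(0,\rho]$, and put $v=\beta/2$. Part (i) then gives the example of the introduction.

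**Corollary 3.2.** *For every $T\ge1$ and $\delta\in(0,1/2]$ there are $T$-twins of accuracy at least $1-\delta$ with the following properties. The first has $V\le B^2$ everywhere and $V=B^2>0$ at every correctly classified point. The second has $V=B/2>0$ at every correctly classified point.*

The misclassified points are essential here. If $V=B^2$ held at *all* points, then $\mathbb E(V-B^2)^2$ would vanish. This quantity is determined by the 4-model law, so every twin would be aligned once $T\ge4$.

In the construction, each model of the second twin has a small chance of failing at a regular input. The first twin imitates these rare failures using a few inputs at which models fail with probability at least $p$. Frequent failures raise the bias enough to preserve $V\le CB^2$. The same device works near any given ensemble.

**Proposition 3.3.** *Let $\mathcal E_0$ be any ensemble, let $T\ge1$ and $\delta\in(0,1/2]$, and put $f=\delta p\kappa^{-T}$. There are $T$-twins $\mathcal E,\mathcal E'$ as follows. The ensemble $\mathcal E$ is a mixture of $\mathcal E_0$, with weight at least $1-\delta$, and of points with $V\le CB^2$. The ensemble $\mathcal E'$ gives weight at least $1-\delta$ to a perturbed copy of $\mathcal E_0$, in which each point of original bias $B_0$ has $B\le B_0+\sqrt2f$ and $R\ge2f$.*

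Thus, for small $f$, every point with $B_0^2\ll f$ becomes grossly misaligned.

## 4 Upper Bounded Variance Implies Exponentially Fine Resolution

Misalignment cannot be hidden at any larger scale.

**Theorem 4.1.** *Let $T\ge2$, and let $\mathcal E'$ be any $T$-twin of an ensemble in $\mathcal U$. Then*
$$\mathbb E_{\mathcal E'}\frac{V}{T^2B^2+\kappa^{-T}}\le A\qquad\text{and}\qquad \mathbb E_{\mathcal E'}\frac{V}{B^2+T^A\kappa^{-T}}\le A .$$

**Corollary 4.2.** *As $T\to\infty$, $\operatorname{res}_T(\mathcal U,L_0T^2)=\Theta(\kappa^{-T})$. For fixed $L\ge L_0$ and large $T$,*
$$\kappa^{-T}/A\le\operatorname{res}_T(\mathcal U,L)\le T^A\kappa^{-T}.$$

The proof looks at the fraction $q(\lambda)$ of models with $\|z\|>\lambda$. If $V\le CB^2$ and $\lambda\ll\sqrt R$, then $q(\lambda)$ is at least about $p$. At a misaligned point there is a scale with $B\ll\lambda\ll\sqrt R$, and there $q(\lambda)$ is close to zero.

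Let $Q$ be a nonnegative Chebyshev-type polynomial of degree $T-1$ that equals $1$ at zero and is $O(\kappa^{-T})$ on $[p,1]$. We use the statistic
$$\Phi=R\sum_{j\ge0}\frac{Q(q(\lambda_j))}{\lambda_j^2},\qquad\lambda_j=2^j\kappa^{-T/2}.$$
It has an unbiased estimator from $T$ models. It is bounded wherever $V\le CB^2$, and everywhere it dominates the ratio in (1), up to a constant.

## 5 Unbounded Residuals Imply Coarser Resolution

The residuals reported by Chen et al. (2023) are roughly normal, and their upper bound is approximate. Either relaxation changes the rate.

**Theorem 5.1.** *As $T\to\infty$:*

*(a) $\operatorname{res}_T(\mathcal G,T^9)=\exp\big(-(2+o(1))\,\sigma^{-2}\log^2T\big)$.*

*(b) $\operatorname{res}_T(\mathcal O,L)=\Theta(T^{-2})$ for every fixed $L\ge L_0$.*

The loss is visible at practical sizes. For $T=20$, there is an ensemble with $V=B^2$ at 99% of its points that has a twin with $V=10^{-5}=25{,}000\,B^2$ at 99% of its points (Appendix D.1).

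## 6 Testing with Finitely Many Points

Suppose that we observe $n$ independent rows from the $T$-model law. A *test* for a class must accept each member of the class and reject each $(L,\rho)$-misaligned ensemble, in both cases with probability at least $2/3$.

**Theorem 6.1.** *(a) Consider $\mathcal U$, with $\rho$ sufficiently small and $L_0\le L\le1/(4\rho)$.*

- *Every test has $T\ge\log(1/\rho)/\log\kappa-O(1)$ and $nT\ge1/(3\rho)$.*
- *If $L\ge L_0\log^2(1/\rho)$, there is a test with $T=\log(1/\rho)/\log\kappa+O(1)$ and $n=\rho^{-O(1)}$.*
- *There is always a test with $T=O(\log(1/\rho))$ and $n=O(1/\rho)$.*

*(b) Consider $\mathcal O$, with fixed $L\ge L_0$ and sufficiently large $T$ and $n$. The infimum of the $\rho$ for which a test exists is $\Theta\big(1/(T\min\{T,\log n\})\big)$.*

**Shared models.** In practice the same $T$ models are used at all test points, so the rows may be dependent. Our lower bounds still apply. Append to the input an index that is uniform on $[N]$, and let the model use an independent copy of $\theta$ for each index. This preserves bias, variance and calibration. The $n$ rows are independent unless two indices collide, which has probability at most $n^2/(2N)$, and $N$ is arbitrary.

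The tests do need an assumption on dependence. If there is only one input and one label, all rows coincide. The proof of $nT\ge1/(3\rho)$ uses such ensembles, so with $n=1$ it gives $T\ge1/(3\rho)$.

## 7 Conclusion

The outputs of $T$ models can support upper bounded variance down to the scale $\kappa^{-T}$, and in the worst case no further. Below this scale, exact alignment and the worst possible misalignment can have the same $T$-model law, and perfect calibration does not remove the obstruction. Under the noisy forms of alignment that experiments report, the resolution is only quasi-polynomial or polynomial in $T$.

# Appendix

## A Limitations

- We do not claim that trained networks are misaligned. Our examples use two classes and outputs on the boundary of the simplex.
- The lower bounds concern procedures that see labels and outputs, but not inputs or weights.
- The positive results exclude large violations of $V\le CB^2$. They do not recover the constant $C$. For constant $L$, the resolution of $\mathcal U$ is determined only up to a polynomial factor in $T$.
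- The class $\mathcal G$ imposes a Gaussian tail bound, not exact normality.

## B Further Results on Misaligned Twins

Write $\mathrm{Ch}_d$ for the Chebyshev polynomial of degree $d$, and let $\tau_r(q)=(1+r-2q)/(1-r)$. The map $\tau_r$ sends $[r,1]$ onto $[-1,1]$, and $\tau_r(0)=\cosh(\log\kappa_r)$. Hence $\mathrm{Ch}_d(\tau_r(0))=\cosh(d\log\kappa_r)$.

### B.1 Two lemmas

**Lemma B.1.** *Let $r\in(0,1)$, $M\in(0,1]$, $D\ge2$ and $0\le f\le rM$. There are $\omega\in[0,1]$ and nonnegative measures $\alpha,\alpha'$ on $[rM,M]$, depending continuously on $f$, such that $\omega\delta_0+\alpha$ and $\delta_f+\alpha'$ have equal moments of orders $0,\dots,D$. Their masses satisfy*
$$|\alpha|+|\alpha'|\le\frac f{rM}\cosh\big((D-1)\log\kappa_r\big).$$

*Proof.* By scaling, assume $M=1$. Let $q_1<\dots<q_D$ be the points of $[r,1]$ at which $\mathrm{Ch}_{D-1}\circ\tau_r$ alternates between $1$ and $-1$. Let $\ell_j$ be their Lagrange basis. For a polynomial $P$ of degree at most $D$, interpolation at $0,q_1,\dots,q_D$ gives
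$$P(f)=\omega P(0)+\sum_j\frac f{q_j}\ell_j(f)P(q_j),\qquad\omega=\prod_j(1-f/q_j)\in[0,1].$$
Let $\alpha$ and $\alpha'$ be the positive and negative parts of $\sum_j(f/q_j)\ell_j(f)\delta_{q_j}$. Then the moments agree. Since $f\le q_1$, the numbers $\ell_j(f)$ alternate weakly in sign. Therefore
$$\sum_j|\ell_j(f)|=\mathrm{Ch}_{D-1}(\tau_r(f))\le\mathrm{Ch}_{D-1}(\tau_r(0)).$$
Together with $q_j\ge r$, this bounds the masses. ∎

For the output $(1-t,t,0,\dots,0)$ and the label $1$, we have $B^2=2(\mathbb Et)^2$ and $R=2\mathbb Et^2$. We give $t$ the law
$$\mu_q=(1-q)\nu_b+q\delta_a,\qquad\nu_b=(1-p)\delta_0+p\,\delta_{b/p}.$$

**Lemma B.2.** *Let $\rho\le p/25$, $(\beta,v)\in S_\rho$ and $a\in\{1/2,1\}$. There are $b>0$ and $f\in[0,\rho/(2a^2)]$, measurable in $(\beta,v)$, such that:*

*(i) $\mu_0$ has $V=CB^2>0$, $\mu_f$ has $(B,V)=(\beta,v)$, and both have mean below $1/2$;*

*(ii) every $\mu_q$ is supported on $[0,a]$, and has $V\le(1/q-1)B^2$ if $q>0$.*

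*Proof.* The law $\nu_b$ has mean $b$ and second moment $b^2/p$, so it has $V=CB^2$. From $(1+C)\beta^2\le\rho$ we get $\beta\le p/5$.

Put $m=\beta/\sqrt2$. For $q\in[0,m/a]$, let $b(q)=(m-qa)/(1-q)\in[0,m]$. Then $b(q)/p<1/5<a$, and $(1-q)\nu_{b(q)}+q\delta_a$ has mean $m<1/2$. Its value of $V$ is continuous in $q$. At $q=0$ this value is $C\beta^2\le v$. At $q=m/a$ it is
$$2m(a-m)\ge\beta\big(1/\sqrt2-1/5\big)>\beta/2\ge v .$$
Let $f$ be the smallest $q$ at which it equals $v$, and set $b=b(f)$. This choice is measurable. We have $b>0$ because $f<m/a$, and $2fa^2\le\beta^2+v\le\rho$. This proves (i).

For (ii), we have $\mathbb Et^2\le a\,\mathbb Et$ and $\mathbb Et\ge qa$ under $\mu_q$. Hence $R\le B^2/q$. ∎

### B.2 The construction

Fix $\rho\le p/25$, a distribution $\Pi$ on $S_\rho$, and parameters $a,r,M,D$ such that
$$\delta_*:=\frac{\rho}{2a^2rM}\cosh\big((D-1)\log\kappa_r\big)\le\frac12 .\tag{3}$$
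For each $(\beta,v)$, take $b,f$ from Lemma B.2. By (3), $f<rM$, so Lemma B.1 supplies $\omega,\alpha,\alpha'$.

The inputs are triples $(\beta,v,q)$. The seed $\theta$ is uniform on $(0,1)$, and the model outputs $(1-t,t,0,\dots,0)$, where $t$ is the $\theta$-quantile of $\mu_q$. The input distributions are
$$\mathcal E:\ Z^{-1}\,\Pi(d\beta,dv)\,(\omega\delta_0+\alpha)(dq),\qquad\mathcal E':\ Z^{-1}\,\Pi(d\beta,dv)\,(\delta_f+\alpha')(dq).$$
The normalizer $Z=1+\int|\alpha'|\,d\Pi\ge1$ is common to both, since the moments of order zero agree.

Call an input regular if $q=0$ in $\mathcal E$, or $q=f$ in $\mathcal E'$. In each ensemble the other inputs have probability at most $\delta_*$. With label $1$, they satisfy
$$V\le\Big(\frac1{rM}-1\Big)B^2 .\tag{4}$$

We will often use the point mass $\Pi_\rho$ at $(\rho,\rho/2)\in S_\rho$. With this choice and $Y\equiv1$, the ensemble $\mathcal E'$ is $(1/(2\rho),\rho/2)$-misaligned.

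### B.3 Proof of Theorem 3.1

Take $r=p$, $M=1$ and $D=T+1$. For either value of $a$, we have $\delta_*\le2\rho\kappa^T/p\le\delta$. Regular inputs have predicted class $1$, and Lemma B.2(i) gives the stated values of $(B,V)$. By (4), every input of $\mathcal E$ has $V\le CB^2$ with label $1$.

For (i), take $a=1$ and $Y\equiv1$. Given the input, the law of a row is determined by $\mu_q^{\otimes T}$, which is a polynomial of degree $T$ in $q$. The moments match for each $(\beta,v)$, so the ensembles are twins. If $C\le1$, a non-regular input has $q\ge p\ge1/2$. Its mean $(1-q)b+q$ then exceeds $1/2$, so it is misclassified.

For (ii), take $a=1/2$ and draw $Y$ from $h(\cdot\mid X)$. Both ensembles are calibrated by definition. Given the input, the law of $Y$ is affine in $q$, so the law of a row is a polynomial of degree at most $T+1$ in $q$. Again the ensembles are twins. Finally, $\mathbb Et\le1/2$ at every input. Changing the label from $1$ to $2$ therefore keeps $V$ and does not decrease $B$. Hence $\mathcal E\in\mathcal U$. ∎

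### B.4 Proof of Proposition 3.3

Append the label and a number $q$ to the input. Choose a class $k\ne y$, and let each model independently replace its output by $e_k$ with probability $q$.

Apply Lemma B.1 with $r=p$, $M=1$ and $D=T+1$, so that $|\alpha|+|\alpha'|\le\delta$. Draw $q$ independently of the test point from the normalization of $\omega\delta_0+\alpha$ for $\mathcal E$, and from that of $\delta_f+\alpha'$ for $\mathcal E'$. As above, these ensembles are twins. The values $q=0$ and $q=f$, respectively, have weight at least $1-\delta$. At $q=f$ we have $R\ge2f$ and $B\le B_0+\sqrt2f$, since $\|e_k-e_y\|^2=2$.

It remains to check the points with $q\ge p$. Let $z$ and $\bar t$ refer to the unperturbed point. Since $\langle z,e_k-e_y\rangle\ge t$ and $\|z\|^2\le2t$, the perturbed point has
$$B^2\ge2q^2+2q(1-q)\bar t\ge qR\ge pR .$$
This is $V\le CB^2$. ∎

## C Further Results on Exponential Resolution

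A *statistic of degree $d$* is a function of the test point of the form $\mathbb E\,\varphi(y,z_1,\dots,z_d)$. Here the $z_i$ come from independent models, and the *kernel* $\varphi$ is bounded and measurable. When statistics are multiplied, degrees add and kernels multiply. A statistic of degree at most $T$ has the same mean under any two $T$-twins.

Both $R$ and $q(\lambda)=\mathbb P_\theta(\|z\|>\lambda)$ have degree one. By (2) and Markov's inequality,
$$q(\lambda)\le\sqrt2\,B/\lambda .\tag{5}$$
By Cauchy–Schwarz, $B\le\mathbb E_\theta\|z\|\le\lambda+\sqrt{q(\lambda)R}$. At a point with $R>0$, write $\xi=\lambda/\sqrt R$. Then
$$V\le\Gamma B^2\quad\Longrightarrow\quad\sqrt{q(\lambda)}\ge(1+\Gamma)^{-1/2}-\xi .\tag{6}$$

### C.1 Three lemmas

**Lemma C.1.** *Let $W(\lambda)$, $\lambda>0$, be statistics of degree at most $T-1$, with values in $[0,1]$ and kernels bounded in absolute value by $N$. For $\rho>0$, let*
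$$\Phi=R\sum_{j\ge0}W(\lambda_j)/\lambda_j^2,\qquad\lambda_j=2^j\sqrt\rho .$$
*Then $\Phi$ has degree at most $T$, its kernel is bounded by $3N/\rho$, and $0\le\Phi\le3/\rho$. It vanishes where $R=0$. At a point with $R>0$:*

*(i) if $W(\lambda)\ge1-GB/\lambda$ for all $\lambda$, then $\Phi\ge R/(32G^2B^2+2\rho)$;*

*(ii) if $W(\lambda)\le(H\xi)^4+\eta$ for all $\lambda$, then $\Phi\le3H^2+3\eta/\rho$.*

*Proof.* The first claims follow from $\|z\|^2\le2$ and $\sum_j\lambda_j^{-2}=4/(3\rho)$.

For (i), keep only the first $j$ with $\lambda_j\ge2GB$. It has $W(\lambda_j)\ge1/2$ and $\lambda_j^2\le\max\{\rho,16G^2B^2\}$.

For (ii), put $\xi_j=\lambda_j/\sqrt R$. Then
$$\Phi\le\sum_j\min\{\xi_j^{-2},H^4\xi_j^2\}+3\eta/\rho .$$
The terms with $\xi_j\ge1/H$ form a geometric series with sum at most $4H^2/3$, and so do the remaining terms. ∎

**Lemma C.2.** *For $d\ge1$ and $r\in(0,1)$, let*
$$Q_{d,r}(q)=\frac{1+\mathrm{Ch}_d(\tau_r(q))}{1+\mathrm{Ch}_d(\tau_r(0))}.$$

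*(i) On $[0,1]$, $\max\{0,1-dq/r\}\le Q_{d,r}(q)\le1$. On $[r,1]$, $Q_{d,r}\le4\kappa_r^{-d}$.*

*(ii) $Q_{d,r}(q(\lambda))$ is a statistic of degree $d$ with kernel bounded by $r^{-d}$.*

*(iii) If $q\in[0,1]$, $\xi>0$ and $\sqrt q\ge\sqrt p-\xi$, then $Q_{d,p}(q)\le A(\xi^4+\kappa^{-d})$.*

*Proof.* On $[r,1]$ the numerator lies in $[0,2]$, and the denominator is at least $\max\{2,\kappa_r^d/2\}$. All $d$ roots of $1+\mathrm{Ch}_d$ lie in $[-1,1]$. Hence $Q_{d,r}(q)=\prod_{i\le d}(1-q/r_i)$ with $r_i\in[r,1]$. For $q\le r$ this product lies in $[0,1]$ and is at least $1-dq/r$. This proves (i).

For (ii), use the kernel $\prod_i\big(1-\mathbf 1\{\|z_i\|>\lambda\}/r_i\big)$.

For (iii), we may assume $q<p$ by (i). Then $p-q\le2\xi$. Write $\tau_p(q)=\cosh u$ with $u\ge0$. Since $u^2/2\le\cosh u-1\le4\xi/(1-p)$, we have $u\le c\sqrt\xi$ with $c=\sqrt{8/(1-p)}$. Consequently
$$Q_{d,p}(q)\le4\kappa^{-d}e^{cd\sqrt\xi}.$$
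Define $\xi_0$ by $c\sqrt{\xi_0}=\frac12\log\kappa$. There are three cases.

- If $\xi\le d^{-2}$, then $Q_{d,p}(q)\le4e^c\kappa^{-d}$.
- If $d^{-2}<\xi\le\xi_0$, then $Q_{d,p}(q)\le4\kappa^{-d/2}\le4d^8\kappa^{-d/2}\xi^4\le A\xi^4$.
- If $\xi>\xi_0$, then $Q_{d,p}(q)\le1\le(\xi/\xi_0)^4$. ∎

**Lemma C.3.** *The statistic $w_m(\lambda)=\prod_{i=1}^m(1-q(i^2\lambda))$ has degree $m$ and a kernel with values in $\{0,1\}$. It satisfies $w_m(\lambda)\ge1-3B/\lambda$. If $R>0$ and $V\le CB^2$, then $w_m(\lambda)\le A\xi^4+e^{-pm/4}$.*

*Proof.* The kernel is $\prod_i\mathbf 1\{\|z_i\|\le i^2\lambda\}$. The lower bound follows from (5) and $\sqrt2\sum_i i^{-2}<3$.

Let $k=\lfloor(\sqrt p/(2\xi))^{1/2}\rfloor$. By (6), $q(i^2\lambda)\ge p/4$ for every $i\le k$. Hence $w_m(\lambda)\le e^{-pk/4}+e^{-pm/4}$. The function $e^{-pk/4}/\xi^4$ is bounded on $\xi>0$. ∎

### C.2 Proof of Theorem 4.1

For the first inequality, apply Lemma C.1 with $W(\lambda)=Q_{T-1,p}(q(\lambda))$ and $\rho=\kappa^{-T}$. By (5) and Lemma C.2(i), part (i) applies everywhere with $G=\sqrt2\,T/p$. By (6) and Lemma C.2(iii), part (ii) applies wherever $V\le CB^2$, with $H\le A$ and $\eta\le A\rho$. Thus
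$$\Phi\ge\frac{R}{A(T^2B^2+\kappa^{-T})}\ \text{ everywhere},\qquad\Phi\le A\ \text{ wherever }V\le CB^2 .\tag{7}$$
The mean of $\Phi$ is the same under both twins, which proves the inequality.

For the second inequality, let $m=\lceil(16/p)\log T\rceil$ and $d=T-1-m$. The finitely many $T$ with $d<1$ are handled by enlarging $A$, since $V\le2$. Otherwise take
$$W(\lambda)=w_m(\lambda)\,Q_{d,p}(q(T\lambda)),\qquad\rho=\kappa^{-d}\le T^A\kappa^{-T}.$$
Both factors lie in $[0,1]$, so $W(\lambda)\ge1-(3+\sqrt2/p)B/\lambda$ everywhere. Where $R>0$ and $V\le CB^2$,
$$W(\lambda)\le(A\xi^4+T^{-4})\,Q_{d,p}(q(T\lambda))\le A\xi^4+AT^{-4}\big(T^4\xi^4+\kappa^{-d}\big)\le A(\xi^4+\rho).$$
By Lemma C.1, $\Phi\le A$ at these points and $\Phi\ge R/(A(B^2+\rho))$ everywhere. Comparing means finishes the proof. ∎

### C.3 Proof of Corollary 4.2

If a twin is $(L_0T^2,\rho)$-misaligned, the first inequality of Theorem 4.1 gives $1/L_0+\kappa^{-T}/\rho\ge1/(2A)$. For $L_0\ge4A$, this forces $\rho\le4A\kappa^{-T}$. The second inequality gives the upper bound for fixed $L$ in the same way.

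For the lower bounds, use Theorem 3.1(i) with $\delta=1/2$, $\rho=p\kappa^{-T}/50$ and $\Pi=\Pi_\rho$. The twin is $(1/(2\rho),\rho/2)$-misaligned, and $1/(2\rho)\ge\max\{L,L_0T^2\}$ for large $T$. ∎

## D Further Results on Unbounded Residuals

### D.1 Proof of the lower bounds in Theorem 5.1

Use Appendix B.2 with $a=1$, $Y\equiv1$ and $r=D^{-2}$. Then $(D-1)\log\kappa_r=(D-1)\log(1+\frac2{D-1})\le2$. Since $\cosh2<4$,
$$\delta_*\le2\rho D^2/M .\tag{8}$$
Take $D=T$, $M=1$ and $\Pi=\Pi_\rho$. The ensembles are $T$-twins. By (4), $\mathcal E$ has $V=CB^2$ outside a set of probability at most $2\rho T^2$, and $V\le T^2B^2$ on that set.

For (b), take $\rho=\varepsilon/(2T^2)$, so that $\mathcal E\in\mathcal O$. For (a), take
$$\rho=\frac1{2T^2}\exp\Big(-\frac{\log^2(T^2/C)}{2\sigma^2}\Big).$$
For $u\ge0$, the event $V>Ce^uB^2$ is empty if $Ce^u\ge T^2$. Otherwise its probability is at most $2\rho T^2\le e^{-u^2/(2\sigma^2)}$. Hence $\mathcal E\in\mathcal G$.

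In both cases, for large $T$, the conditions of Appendix B.2 hold and $1/(2\rho)$ exceeds the required factor. The resolution is therefore at least $\rho/2$. ∎

The numerical example of Section 5 takes $C=1$, $D=T=20$, $M=1$ and $\rho=1.25\cdot10^{-5}$, with $\Pi$ the point mass at $(2\cdot10^{-5},10^{-5})$. Then (8) gives $\delta_*\le0.01$.

### D.2 Proof of the upper bound in Theorem 5.1(a)

For large $T$, let $r=T^{-2}\log^6T$, $\Gamma=1/(4r)-1$ and $W(\lambda)=Q_{T-1,r}(q(\lambda))$. Lemma C.1(i) applies with $G=\sqrt2\,T^3$.

Suppose that $R>0$ and $V\le\Gamma B^2$. By (6), $q(\lambda)\ge r$ whenever $\xi\le\sqrt r$. Since $\log\kappa_r\ge2\sqrt r$, Lemma C.2(i) gives
$$W(\lambda)\le(\xi/\sqrt r)^4+\eta,\qquad\eta=4e^{-\log^3T}.$$
Under an ensemble in $\mathcal G$, the points with $V>\Gamma B^2$ have probability at most $\gamma=\exp(-\log^2(\Gamma/C)/(2\sigma^2))$. Put
$$\rho=\eta+\gamma=\exp\big(-(2+o(1))\sigma^{-2}\log^2T\big).$$
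By Lemma C.1, $\mathbb E\Phi\le3/r+3\eta/\rho+3\gamma/\rho\le3T^2+3$.

On the other hand, $\Phi\ge R/(64T^6B^2+2\rho)$ everywhere. A $(T^9,T^3\rho)$-misaligned ensemble thus has $\mathbb E\Phi\ge T^3/132$, and cannot be a twin when $T$ is large. The resolution is at most $T^3\rho$. ∎

### D.3 Proof of the upper bound in Theorem 5.1(b)

**Lemma D.1.** *For integers $5\le D\le T/2$, there is a statistic $\Psi$ of degree at most $T$, with kernel bounded by $6^D$, with the following property. Its mean is at most $0.3$ on $\mathcal O$, and at least $0.4$ on $(L_0,A/(TD))$-misaligned ensembles.*

*Proof.* Let $\Lambda=40(1+C)$, $U=2+\Lambda$ and $u=R+\Lambda\bar t^2$. From two independent models, form a randomized trial. It has outcome 1 with probability $\|z_1\|^2/U$, outcome 2 with probability $\Lambda t_1t_2/U$, and outcome 0 otherwise.

A block consists of $s=\lfloor T/(2D)\rfloor\ge T/(4D)$ independent trials. It contains a nonzero outcome with probability $\pi=1-(1-u/U)^s$. It contains one, and the first such outcome is 1, with probability $\pi R/u$, where $0/0=0$. Averaging over the auxiliary randomness shows that both probabilities are statistics of degree $2s$ with kernels in $[0,1]$.

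Let $F(\pi)=(1-\mathrm{Ch}_D(1-2\pi))/(2D^2\pi)$, a polynomial of degree $D-1$. For $\pi=\sin^2\phi$, it equals $\sin^2(D\phi)/(D^2\sin^2\phi)$. Hence $F(0)=1$ and $0\le F\le\min\{1,1/(D^2\pi)\}$. The coefficients of $\mathrm{Ch}_D(1-2\pi)$ alternate in sign, so those of $F$ have absolute sum at most $\mathrm{Ch}_D(3)\le6^D$. Define
$$\Psi=\frac{\pi R}u\cdot\frac{1-F(\pi)}\pi=\frac Ru\,(1-F(\pi))\in[0,1].$$
The first expression shows that $\Psi$ has degree at most $2s(D-1)\le T$ and a kernel bounded by $6^D$.

If $V\le CB^2$, then (2) gives $R\le2(1+C)\bar t^2$, so $\Psi\le1/20$. The mean on $\mathcal O$ is therefore at most $1/20+1/4=0.3$.

Now suppose that $V\ge9\Lambda B^2$ and $V\ge80U/(TD)$. Then $R/u\ge0.9$. Also $\pi\ge\frac12\min\{1,sV/U\}$, so $D^2\pi\ge10$. Thus $\Psi\ge0.81$ on at least half of the points of a misaligned ensemble. ∎

Taking $D=\lfloor T/2\rfloor$ proves the upper bound. ∎

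## E Further Results on Finite Test Sets

### E.1 Proof of Theorem 6.1(a)

*Lower bounds.* If $2\rho\le p\kappa^{-T}/50$, then Theorem 3.1(i), with $\delta=1/2$ and $\Pi_{2\rho}$, gives a member of $\mathcal U$ with a $(1/(4\rho),\rho)$-misaligned twin. This proves the bound on $T$.

Next apply Lemma B.2 to $(2\rho,\rho)\in S_{2\rho}$ with $a=1$, so that $f\le\rho$. Consider two ensembles with a single input, label $1$, and laws $\mu_0$ and $\mu_f$. The first lies in $\mathcal U$ and the second is $(L,\rho)$-misaligned. The laws of their $n$ rows are within total variation distance $nT\rho$. A test needs distance at least $1/3$.

*The test with the optimal number of models.* Use the statistic $\Phi$ in (7). If $\kappa^{-T}/\rho$ and $T^2/L$ are below a sufficiently small constant, its mean on misaligned ensembles exceeds its upper bound on $\mathcal U$ by at least $1$. Both conditions hold for some $T=\log(1/\rho)/\log\kappa+O(1)$ when $L\ge L_0\log^2(1/\rho)$.

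The kernel is bounded by $3(\kappa/p)^T=\rho^{-O(1)}$. By Chebyshev's inequality, thresholding its average over $\rho^{-O(1)}$ rows gives a test.

*The test with $O(1/\rho)$ rows.* Apply Lemma C.1 with $W=w_{T-1}$ and with $\rho'=\rho/L_0$ in place of $\rho$. Take $T=1+\lceil(4/p)\log(1/\rho')\rceil$. The kernel lies in $[0,3/\rho']$.

By Lemma C.3, the mean on $\mathcal U$ is at most a constant $A$ that does not depend on $L_0$. At a misaligned point, $\Phi\ge R/(288B^2+2\rho')\ge L_0/290$. The mean $\mu$ on a misaligned ensemble is therefore at least $L_0/580$.

Reject when the average of the kernel is at least $L_0/1160$. On $\mathcal U$, Markov's inequality bounds the error probability by $1160A/L_0\le1/3$. On a misaligned ensemble, the average has variance at most $3\mu/(\rho'n)$. The error probability is then at most $12/(\rho'n\mu)\le6960/(\rho n)$, which is at most $1/3$ for some $n=O(1/\rho)$. ∎

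### E.2 Proof of Theorem 6.1(b)

For the upper bound, use Lemma D.1 with $D=\min\{\lfloor T/2\rfloor,\lfloor(\log n)/8\rfloor\}$, and compare the average of the kernel with $0.35$. By Chebyshev's inequality, the error probability is at most $400\cdot36^D/n\le400/\sqrt n$.

For the lower bound, use the construction of Appendix D.1 with
$$D=\min\{T,\lceil2\log n\rceil\},\qquad M=\frac D{16T},\qquad\rho=\frac\varepsilon{32TD},\qquad\Pi=\Pi_\rho .$$
By (8), $\delta_*\le\varepsilon$. So for large $T$ we have $\mathcal E\in\mathcal O$, and $\mathcal E'$ is $(L,\rho/2)$-misaligned. If $D=T$, they are twins.

Otherwise, expand $\mu_q^{\otimes T}=(\nu_b+q(\delta_1-\nu_b))^{\otimes T}$ in powers of $q$. The coefficient of $q^k$ is a signed measure of norm at most $\binom Tk2^k$. The terms with $k\le D$ cancel between the two ensembles, and $q\le M$ in both. The total variation distance between the two row laws is therefore at most
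$$\sum_{k>D}\binom Tk(2M)^k\le\sum_{k>D}(e/8)^k\le e^{-D}\le n^{-2}.$$
For $n$ rows the distance is at most $1/n<1/3$, so no test exists. ∎
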